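\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\ro}{\mathrm{ro}}
\newcommand{\per}{\mathrm{per}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\textbf{Rollout Control with Sparsity-Promoting Regularization:\\ A Short Proof of the Nishida--Okano Performance Guarantee}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the performance guarantee of Nishida and Okano for rollout control of linear Gaussian systems with an actuation penalty.
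Besides standard controllability and observability conditions, their theorem assumes a nonpathological base period dividing the horizon $h$, an output matrix of full column rank, a positive-definite state weight, and a stationary Kalman filter.
Under the same hypotheses, we show that the average quadratic cost plus the weighted actuation rate is at most that of the periodic base policy, without their additive term $1/h$.
The proof consists of a finite-horizon comparison and one $L^1$ estimate.
It uses no ergodic theorem, no invariant measure, and no stability result for the rollout policy.
If the two costs are placed under a single limit superior, the comparison suffices and the last three hypotheses can be dropped.
\end{abstract}

\section{Introduction}

This paper revisits the analysis of a controller that saves actuation by setting its input to zero at selected times.
Choosing these times optimally is a combinatorial problem.
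The rollout method \cite{bertsekas} makes it tractable by searching over the next $h$ steps only and pricing the remaining future with a base policy, here a periodic one.
The basic question is whether the resulting controller does at least as well as its base policy.

Antunes and Heemels \cite{antunes} have answered this question for piecewise-constant inputs under a transmission-rate constraint.
Nishida and Okano \cite{source} have treated sparse inputs and output feedback, with the actuation rate as a penalty.
Their main result, \cite[Th.~1]{source}, bounds the rollout cost by the periodic cost plus $1/h$.
Its proof takes nine lemmas and two auxiliary theorems.
It establishes mean-square stability, shows that the sampled estimate is an irreducible, aperiodic, positive Harris recurrent T-chain, and applies the $f$-norm ergodic theorem of \cite{meyn}.

The closest subsequent work is \cite{followup}, by the same authors.
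It removes the term $1/h$ and the rank condition on the output matrix, keeps a positive-definite state weight and a stationary filter, and proves strict improvement under further conditions.
Its objective, however, is the limit superior of the combined average cost, whereas that of \cite{source} is the sum of two limits superior.
The latter can be strictly larger, so a bound on the former does not by itself give \cite[Th.~1]{source}.

This paper proves the guarantee for the original objective in two steps.
First, we compare the two policies over a finite horizon with a terminal cost.
This already gives the non-strict bound of \cite{followup} without the two hypotheses just mentioned, and it requires neither a stability analysis of the rollout policy nor a formula for the periodic average cost.
Second, we show that the average actuation rate converges, so that the two objectives agree.
The point is to work with time-averaged densities of the estimate.
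They are tight by the first step and almost invariant by construction, and a single application of the transition operator shows that they form a Cauchy sequence.

The ingredients are classical.
Summing a one-block cost inequality is the usual policy-improvement argument \cite{bertsekas}; it appears in \cite[App.~F]{source} and, for stochastic predictive control, in \cite{chatterjee}.
The second step combines Krylov--Bogoliubov averaging with Doeblin's overlap argument.
For related convergence criteria, see \cite{lasota,hairer} and, for time averages, \cite{emelyanov}.
Our contribution is to reduce the theorem to these two steps, both of which are proved in full.

Sections~\ref{sec:problem} and \ref{sec:algorithm} recall the problem and the algorithm.
Section~\ref{sec:results} states the guarantees, Section~\ref{sec:example} separates the two objectives by an example, and Section~\ref{sec:conclusion} concludes.
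The proofs are in the Appendix.

\paragraph*{Notation}
For $X\succeq0$, we write $\|x\|_X^2\coloneqq x^\T Xx$.
The positive part, negative part, and $L^1$ norm of a function $f$ are $f^+$, $f^-$, and $\|f\|_1$.
The Lebesgue measure of a set $\Kset$ is $|\Kset|$, and integrals without a domain are over $\R^{n_x}$.

\section{Problem Formulation}
\label{sec:problem}

As in \cite{source}, the plant is
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\R^{n_x}$.
The vectors $x_0\sim\mathcal N(\bar x_0,\Omega_{x_0})$, $w_k\sim\mathcal N(0,\Omega_w)$, and $v_k\sim\mathcal N(0,\Omega_v)$, $k\ge0$, are mutually independent, and $\Omega_w,\Omega_v\succ0$.
We fix weights $Q\succeq0$, $R\succ0$, and $\theta>0$.
Throughout, $(A,B)$ is controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable.

Let $\Iset_k$ be the $\sigma$-algebra generated by $y_0,\dots,y_k$ and the decisions made before time $k$.
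A policy $\mu$ selects $\Iset_k$-measurable $u_k$ and $\delta_k\in\{0,1\}$, with $u_k=0$ whenever $\delta_k=0$.

The estimate $\hat x_k\coloneqq\E[x_k\mid\Iset_k]$ is produced by the Kalman filter, whose matrices are $\Sigma_0^-=\Omega_{x_0}$ and
\begin{align*}
G_k&=\Sigma_k^-C^\T(C\Sigma_k^-C^\T+\Omega_v)^{-1},\\
\Sigma_k&=\Sigma_k^--G_kC\Sigma_k^-,\qquad
\Sigma_{k+1}^-=A\Sigma_kA^\T+\Omega_w.
\end{align*}
We use two textbook facts, valid for every policy with square-integrable inputs \cite[Ch.~7]{kumar}.
\begin{itemize}
\item The error $e_k\coloneqq x_k-\hat x_k$ has law $\mathcal N(0,\Sigma_k)$ and is independent of $\Iset_k$. The sequence $\{\Sigma_k\}$ is bounded.
\item We have $\hat x_0=\bar x_0+G_0\nu_0$ and
\begin{equation}\label{eq:filter}
\hat x_{k+1}=A\hat x_k+Bu_k+G_{k+1}\nu_{k+1},
\end{equation}
where the innovation $\nu_k\sim\mathcal N(0,C\Sigma_k^-C^\T+\Omega_v)$ is $\Iset_k$-measurable and $\nu_{k+1}$ is independent of $\Iset_k$.
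\end{itemize}

The objective of \cite{source} is $J^a\coloneqq J^a_c+\theta J^a_r$, where
\begin{align}
J^a_c(\mu)&\coloneqq\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E\left[\|x_k\|_Q^2+\|u_k\|_R^2\right],\\
J^a_r(\mu)&\coloneqq\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E[\delta_k].\label{eq:rate}
\end{align}
With $g_k\coloneqq\|x_k\|_Q^2+\|u_k\|_R^2+\theta\delta_k$, the objective of \cite{followup} is
\begin{equation}
\bar J(\mu)\coloneqq\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E[g_k].
\end{equation}
We always have $\bar J\le J^a$, and equality holds if the averages in \eqref{eq:rate} converge.

\section{Rollout-Based Algorithm}
\label{sec:algorithm}

This section defines the two policies compared in \cite{source}.
We fix a period $p\in\N$ and a horizon $h$ with $h/p\in\N$.

\subsection{Optimal Periodic Policy}

The period is required to be nonpathological in the following sense.

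\begin{assumption}\label{as:period}
Distinct eigenvalues of $A$ have distinct $p$th powers.
\end{assumption}

Set $B_p\coloneqq A^{p-1}B$ and
\begin{align*}
Q_p&\coloneqq\sum_{i=0}^{p-1}(A^i)^\T QA^i,\qquad
S_p\coloneqq\sum_{i=1}^{p-1}(A^i)^\T QA^{i-1}B,\\
R_p&\coloneqq R+\sum_{i=1}^{p-1}(A^{i-1}B)^\T QA^{i-1}B.
\end{align*}
Under Assumption~\ref{as:period}, the Riccati equation
\begin{equation}\label{eq:are}
\begin{aligned}
P&=Q_p+(A^p)^\T PA^p-F^\T(R_p+B_p^\T PB_p)F,\\
F&=-(R_p+B_p^\T PB_p)^{-1}(S_p^\T+B_p^\T PA^p)
\end{aligned}
\end{equation}
has a unique solution $P\succeq0$, and $A^p+B_pF$ is Schur stable.\footnote{By standard LQ theory \cite{lancaster}, this holds if $(A^p,B_p)$ is stabilizable, $R_p\succ0$, the stage cost $\|x\|_{Q_p}^2+2x^\T S_pu+\|u\|_{R_p}^2$ is nonnegative, and only the zero trajectory has zero cost. (The last condition is observability after removal of the cross term.)
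This stage cost is the noise-free quadratic cost of one period, so zero cost forces $u\equiv0$ and $Q^{1/2}A^kx_0=0$ for all $k$, whence $x_0=0$.
For stabilizability, let $\xi^*A^p=\zeta\xi^*$ with $\xi\ne0$ and $\zeta\ne0$.
Only one factor of $A^p-\zeta I=\prod_{\lambda^p=\zeta}(A-\lambda I)$ is singular, so $\xi^*A=\lambda\xi^*$ for that $\lambda$, and $\xi^*B_p=\lambda^{p-1}\xi^*B\ne0$.}
The optimal periodic policy $\mu^{\per}$ takes $(u_k,\delta_k)=(F\hat x_k,1)$ if $p$ divides $k$, and $(u_k,\delta_k)=(0,0)$ otherwise.

\subsection{Rollout Policy}

List the patterns in $\{0,1\}^h$ as $(\rho^{(m)}_0,\dots,\rho^{(m)}_{h-1})$, $m\in\Mset\coloneqq\{1,\dots,2^h\}$, so that $\rho^{(1)}_s=1$ exactly when $p$ divides $s$.
Starting from $P^{(m)}_h\coloneqq P$, define, for $s=h-1,\dots,0$,
\begin{equation}\label{eq:recursion}
\begin{aligned}
F^{(m)}_s&\coloneqq-(R+B^\T P^{(m)}_{s+1}B)^{-1}B^\T P^{(m)}_{s+1}A,\\
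M^{(m)}_s&\coloneqq(F^{(m)}_s)^\T(R+B^\T P^{(m)}_{s+1}B)F^{(m)}_s,\\
P^{(m)}_s&\coloneqq Q+A^\T P^{(m)}_{s+1}A-\rho^{(m)}_sM^{(m)}_s.
\end{aligned}
\end{equation}
Each step is a Riccati or Lyapunov update, so $P^{(m)}_s\succeq0$.
The score of pattern $m$ at time $k$ is
\begin{align}
W^{(m)}_k&\coloneqq\hat x_k^\T P^{(m)}_0\hat x_k+\tr(P^{(m)}_0\Sigma_k)+b^{(m)}_k\notag\\
&=\E\bigl[x_k^\T P^{(m)}_0x_k\bigm|\Iset_k\bigr]+b^{(m)}_k,\label{eq:score}
\end{align}
where
\begin{align*}
b^{(m)}_k&\coloneqq\sum_{s=0}^{h-1}\tr(P^{(m)}_{s+1}\Omega_w)\\
&\quad+\sum_{s=0}^{h-1}\rho^{(m)}_s\bigl(\tr(M^{(m)}_s\Sigma_{k+s})+\theta\bigr).
\end{align*}

\paragraph*{Algorithm~1}
At every time $k\in\{0,h,2h,\dots\}$:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Select the smallest $m\in\Mset$ that minimizes $W^{(m)}_k$.
\item For $s=0,\dots,h-1$, apply $\delta_{k+s}=\rho^{(m)}_s$ and $u_{k+s}=\rho^{(m)}_sF^{(m)}_s\hat x_{k+s}$.
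\end{enumerate}
We call this policy $\mu^{\ro}$.
Both $\mu^{\ro}$ and $\mu^{\per}$ use finitely many gains, so all their signals are square integrable at each time.

\begin{remark}
The constant $b^{(m)}_k$ is $\beta^{(m)}_k+\gamma^{(m)}$ in \cite{source,followup}.
The displayed definition of $\beta^{(m)}_k$ in \cite{source} omits the factor $\rho^{(m)}_s$.
This is a misprint: the factor is needed for the score to equal the lookahead cost, as asserted there, and it is present in \cite{followup}.
\end{remark}

\section{Performance and Stability Guarantees}
\label{sec:results}

The remaining hypotheses of \cite[Th.~1]{source} are as follows.

\begin{assumption}\label{as:extra}
(i) $\rank(C)=n_x$.
(ii) $Q\succ0$.
(iii) $\Omega_{x_0}$ solves the filter Riccati equation, that is, $\Sigma_1^-=\Sigma_0^-$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:period} hold. Then
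\begin{equation}\label{eq:joint}
\bar J(\mu^{\ro})\le\bar J(\mu^{\per})=J^a(\mu^{\per}).
\end{equation}
If Assumption~\ref{as:extra} holds as well, then
\begin{equation}\label{eq:main}
J^a(\mu^{\ro})\le J^a(\mu^{\per}).
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:main}.
\end{proof}

Inequality \eqref{eq:main} implies \cite[Th.~1]{source}, which has an extra $1/h$ on the right.
Inequality \eqref{eq:joint} was obtained in \cite{followup} with Assumption~\ref{as:extra}(ii) and (iii) added.

The proof rests on two lemmas.
For $\pi\in\{\ro,\per\}$, let $\E^\pi$ be the expectation under $\mu^\pi$, and set
\begin{equation}
Z^\pi_N\coloneqq\E^\pi\Biggl[\sum_{k=0}^{N-1}g_k+\|x_N\|_P^2\Biggr].
\end{equation}
Both policies start from $Z_0\coloneqq\E[\|x_0\|_P^2]$.
We also put $\bar b\coloneqq\sup_kb^{(1)}_k$, which is finite because $\{\Sigma_k\}$ is bounded.

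\begin{lemma}\label{lem:block}
Under Assumption~\ref{as:period}, every multiple $k\ge0$ of $h$ satisfies
\begin{equation}\label{eq:block}
Z^{\ro}_{k+h}-Z^{\ro}_k\le b^{(1)}_k=Z^{\per}_{k+h}-Z^{\per}_k.
\end{equation}
\end{lemma}
\begin{proof}
The argument is given in Appendix~\ref{app:block}.
\end{proof}

\begin{lemma}\label{lem:rate}
Under Assumptions~\ref{as:period} and \ref{as:extra}, the averages $r_N\coloneqq\frac1N\sum_{k=0}^{N-1}\E^{\ro}[\delta_k]$ converge as $N\to\infty$.
\end{lemma}
\begin{proof}
The argument is given in Appendix~\ref{app:rate}.
\end{proof}

Lemma~\ref{lem:block} also yields the stability result \cite[Th.~3]{source} without Assumption~\ref{as:extra}(i) and (iii).
It plays no role in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:stability}
If Assumption~\ref{as:period} holds and $Q\succ0$, then $\sup_k\E^{\ro}[\|x_k\|^2]<\infty$.
\end{theorem}
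\begin{proof}
The argument is given in Appendix~\ref{app:stability}.
\end{proof}

\section{Illustrative Example}
\label{sec:example}

This example shows why a step such as Lemma~\ref{lem:rate} is needed: for a general policy, a bound on $\bar J$ and mean-square stability do not give the same bound on $J^a$.
Take a scalar plant with $A=1/2$, $B=C=R=\Omega_v=\Omega_{x_0}=1$, $Q=\Omega_w=7/8$, $\theta=1/12$, and $p=1$.
Both assumptions hold, and $P=1$, $F=-1/4$, $\Sigma_k=1/2$.

Let $X_k\coloneqq\E[x_k^2]$.
Without actuation, $X_{k+1}=X_k/4+7/8$, and the expected quadratic stage cost tends geometrically to $49/48$.
With $u_k=F\hat x_k$, we have $X_{k+1}=X_k/16+31/32$, and that cost tends geometrically to $45/48=49/48-\theta$.

Let $\mu$ apply $(F\hat x_k,1)$ on the intervals $j!\le k<(j+1)!$ with $j$ even, and $(0,0)$ elsewhere.
Then $X_k$ is bounded, and the transient in each interval contributes a uniformly bounded cost.
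Hence $\bar J(\mu)=49/48=J^a(\mu^{\per})$.
Since the $j$th interval fills a fraction $j/(j+1)$ of the time up to its end, $J^a_c(\mu)=49/48$ and $J^a_r(\mu)=1$.
Thus $J^a(\mu)=J^a(\mu^{\per})+1/12$, which exceeds $J^a(\mu^{\per})+1/h$ for $h>12$.

\section{Conclusion}
\label{sec:conclusion}

We have derived the guarantee of \cite{source}, for its original objective and under its hypotheses, from a completion of squares and one estimate on averaged densities.
The ergodicity theorem of \cite{source} and the strict improvement result of \cite{followup} are neither used nor reproved.
We leave open whether \eqref{eq:main}, like \eqref{eq:joint}, holds without Assumption~\ref{as:extra}.

\appendix

\subsection{Proof of Lemma~\ref{lem:block}}
\label{app:block}

We first check that pattern $1$ reproduces the periodic policy.
Its last $p-1$ entries vanish, so \eqref{eq:recursion} gives
\begin{equation*}
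X\coloneqq P^{(1)}_{h-p+1}=\sum_{i=0}^{p-2}(A^i)^\T QA^i+(A^{p-1})^\T PA^{p-1}.
\end{equation*}
Therefore
\begin{align*}
Q+A^\T XA&=Q_p+(A^p)^\T PA^p,\\
R+B^\T XB&=R_p+B_p^\T PB_p,\\
B^\T XA&=S_p^\T+B_p^\T PA^p,
\end{align*}
and the next step of \eqref{eq:recursion} is exactly \eqref{eq:are}.
That is, $F^{(1)}_{h-p}=F$ and $P^{(1)}_{h-p}=P$.
Repeating this for each of the $h/p$ periods shows that $P^{(1)}_0=P$ and that always selecting $m=1$ gives $\mu^{\per}$.

Now consider either policy on the event that it selects pattern $m$ at time $k$.
This event belongs to $\Iset_k$.
Drop the superscript $(m)$, and let $t=k+s$ with $0\le s<h$.
Then
\begin{equation*}
\|x_t\|_Q^2+\|u_t\|_R^2+\|Ax_t+Bu_t\|_{P_{s+1}}^2
=\|x_t\|_{P_s}^2+\rho_s\|e_t\|_{M_s}^2.
\end{equation*}
For $\rho_s=0$, this is the definition of $P_s$.
For $\rho_s=1$, it follows by completing the square in $u_t$, since $u_t-F_sx_t=-F_se_t$.

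The noise $w_t$ is centered and independent of $(\Iset_k,x_t,u_t)$, and $e_t$ is independent of $\Iset_k$.
Consequently,
\begin{align*}
&\E\bigl[g_t+\|x_{t+1}\|_{P_{s+1}}^2-\|x_t\|_{P_s}^2\bigm|\Iset_k\bigr]\\
&\qquad=\tr(P_{s+1}\Omega_w)+\rho_s\bigl(\tr(M_s\Sigma_t)+\theta\bigr).
\end{align*}
Summing over $s$ and using \eqref{eq:score}, we find
\begin{align*}
\E\Biggl[\sum_{t=k}^{k+h-1}g_t+\|x_{k+h}\|_P^2\Biggm|\Iset_k\Biggr]
&=W^{(m)}_k\le W^{(1)}_k\\
&=\E\bigl[\|x_k\|_P^2\bigm|\Iset_k\bigr]+b^{(1)}_k.
\end{align*}
The inequality holds under $\mu^{\ro}$ because $m$ minimizes the score, and it is an equality under $\mu^{\per}$ because $m=1$.
Taking expectations gives \eqref{eq:block}.
\hfill\QED

\subsection{Proof of Lemma~\ref{lem:rate}}
\label{app:rate}

By Assumption~\ref{as:extra}(iii), the filter matrices are constant and $\Sigma_k^-\succeq\Omega_w\succ0$.
The pattern selected at time $\ell h$ is thus $\varphi(\hat x_{\ell h})$ for a fixed Borel map $\varphi$.
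By Assumption~\ref{as:extra}(i), $G_k$ has full row rank, so the vectors $G_k\nu_k$ are i.i.d.\ nondegenerate Gaussian.

Iterate \eqref{eq:filter} over a block with pattern $m$.
This expresses $\hat x_{(\ell+1)h}$ as $\Phi_m\hat x_{\ell h}$ plus a linear combination of $h$ such vectors, all independent of $\Iset_{\ell h}$.
The matrix $\Phi_m$ and the coefficients depend only on $m$, and the last coefficient is the identity.
The combination therefore has a continuous, strictly positive Gaussian density $\psi_m$.
Since $\hat x_0$ has a density, every $\hat x_{\ell h}$ has a density $q_\ell$, and $q_{\ell+1}=Tq_\ell$, where
\begin{equation*}
(Tf)(z)\coloneqq\int\psi_{\varphi(x)}\bigl(z-\Phi_{\varphi(x)}x\bigr)f(x)\,dx.
\end{equation*}
The linear operator $T$ preserves nonnegativity and integrals.

Put $\bar q_L\coloneqq\frac1L\sum_{\ell=0}^{L-1}q_\ell$.
Then
\begin{equation}\label{eq:almost}
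\|T\bar q_L-\bar q_L\|_1=\frac{\|q_L-q_0\|_1}{L}\le\frac2L.
\end{equation}
Moreover, $\E[\|\hat x_k\|_Q^2]\le\E[\|x_k\|_Q^2]\le\E[g_k]$, so Lemma~\ref{lem:block} gives
\begin{equation*}
\int\|x\|_Q^2\,\bar q_L(x)\,dx\le\frac{Z^{\ro}_{Lh}}{L}\le Z_0+\bar b.
\end{equation*}
Fix $\varepsilon>0$.
As $Q\succ0$, Markov's inequality provides a closed ball $\Kset$ outside which every $\bar q_L$ has mass at most $\varepsilon$.
As $\Mset$ is finite, there is $\eta>0$ with $\psi_m(z-\Phi_mx)\ge\eta$ for all $x,z\in\Kset$ and $m\in\Mset$.

For $L,L'\in\N$, let $\Delta\coloneqq\bar q_L-\bar q_{L'}$ and $d\coloneqq\int\Delta^+=\int\Delta^-$.
Because $\Delta^+\le\bar q_L$ and $\Delta^-\le\bar q_{L'}$, each of $\Delta^\pm$ has mass at least $d-\varepsilon$ in $\Kset$.
Hence $T\Delta^\pm\ge\eta(d-\varepsilon)$ on $\Kset$.
The identity $2\min\{a,b\}=a+b-|a-b|$ and \eqref{eq:almost} now yield
\begin{align*}
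2\eta|\Kset|(d-\varepsilon)
&\le2\int\min\{T\Delta^+,T\Delta^-\}\\
&=\|\Delta\|_1-\|T\Delta\|_1\\
&\le\|\Delta-T\Delta\|_1\le\frac2L+\frac2{L'}.
\end{align*}
Thus $d\le2\varepsilon$ for all sufficiently large $L$ and $L'$.

Finally, $r_{Lh}=\int\bar\rho\,\bar q_L$, where $\bar\rho(x)\coloneqq\frac1h\sum_{s=0}^{h-1}\rho^{(\varphi(x))}_s\in[0,1]$.
So $|r_{Lh}-r_{L'h}|\le d$, and $\{r_{Lh}\}$ is a Cauchy sequence.
Since $|r_N-r_{Lh}|\le1/L$ for $Lh\le N<(L+1)h$, the whole sequence $\{r_N\}$ converges.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:stability}}
\label{app:stability}

We use the usual drift argument, as in \cite{source,chatterjee}.
With $V_\ell\coloneqq\E^{\ro}[\|x_{\ell h}\|_P^2]$, Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:drift}
V_{\ell+1}+\sum_{s=0}^{h-1}\E^{\ro}\bigl[\|x_{\ell h+s}\|_Q^2\bigr]\le V_\ell+\bar b.
\end{equation}
Choose $a\in(0,1]$ with $Q\succeq aP$.
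Keeping only $s=0$ yields $V_{\ell+1}\le(1-a)V_\ell+\bar b$, so $\{V_\ell\}$ is bounded.
Then \eqref{eq:drift} bounds $\E^{\ro}[\|x_k\|_Q^2]$ uniformly in $k$, which suffices since $Q\succ0$.
\hfill\QED

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Under $\mu^{\per}$, for $k$ divisible by $p$,
\begin{equation*}
x_{k+p}=(A^p+B_pF)x_k-B_pFe_k+\sum_{i=0}^{p-1}A^{p-1-i}w_{k+i}.
\end{equation*}
This is a Schur-stable recursion with an input bounded in mean square.
Hence $\E^{\per}[\|x_k\|_P^2]\le c$ at these times for some constant $c$.

Given $N\in\N$, let $N'\coloneqq h\lceil N/h\rceil$.
Summing \eqref{eq:block} and using $g_k\ge0$ and $P\succeq0$, we obtain
\begin{equation*}
\sum_{k=0}^{N-1}\E^{\ro}[g_k]\le Z^{\ro}_{N'}\le Z^{\per}_{N'}\le\sum_{k=0}^{N'-1}\E^{\per}[g_k]+c.
\end{equation*}
Divide by $N$ and let $N\to\infty$.
As $N'/N\to1$, this gives $\bar J(\mu^{\ro})\le\bar J(\mu^{\per})$.
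The periodic actuation rate converges to $1/p$, so $\bar J(\mu^{\per})=J^a(\mu^{\per})$, which proves \eqref{eq:joint}.
Under Assumption~\ref{as:extra}, Lemma~\ref{lem:rate} likewise gives $J^a(\mu^{\ro})=\bar J(\mu^{\ro})$, and \eqref{eq:main} follows.
\hfill\QED

\end{document}
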